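# When Is the First Step Negligible? Minimax Bounds for Two-Step Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A conditional density can be estimated by smoothing regression residuals. Hansen (2004) studied this two-step method for twice differentiable functions. He argued that estimating the mean has no first-order effect, because the mean estimate converges faster than the density estimate. This paper asks how far that conclusion can be extended, by any estimator.

We estimate the conditional density at a point, from independent data with a scalar regressor. The mean has Hölder smoothness $s>1$. The error density has smoothness $\beta$ in the error and $\gamma$ in the regressor, and a bounded moment of order $\nu\in[1,2]$. We find the exact minimax rate whenever $\nu=2$ or $s\ge\gamma$. Relative to an oracle who knows the mean, there is either no loss in rate, a loss of exactly a factor $\log n$ in sample size, or a polynomial loss. In the logarithmic case we also find the exact constant, provided $s\beta>\gamma$. A faster first step turns out to be neither necessary nor sufficient for the oracle rate.

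Mean adjustment of conditional density estimates goes back to Hyndman, Bashtannyk and Grunwald (1996). Minimax theory with smoothness measured along the coordinate axes was developed by Efromovich (2007), Bertin, Lacour and Rivoirard (2016), and Li, Neykov and Balakrishnan (2022). The effect of an unknown mean on variance estimation was determined by Wang, Brown, Cai and Levine (2008).

In our problem the second direction of smoothness follows an unknown curve. The closest earlier work concerns unknown straight directions. Lepski and Serdyukova (2014), Lepski and Rebelles (2020) and Serdyukova (2026) show that these cost a logarithm at a point, without identifying the constant. Curves raise two new issues. Smoothers along different curves do not commute, as the selection rule of Goldenshluger and Lepski (2008) requires. Also, sufficiently rough curves can change the exponent, and we show that the logarithm then disappears.

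Several tools are borrowed. The use of pairwise linear estimates over a union of convex sets follows Cai and Low (2004) and Juditsky and Nemirovski (2020). The link between exact constants and optimal recovery is due to Donoho (1994). Balancing the length of a path against the number of paths appears in Arias-Castro, Candès, Helgason and Zeitouni (2008). Truncated means, remote contaminating mass and truncated likelihood ratios are standard.

Our estimators use the parameters of the class. We do not treat vector regressors or the case where both $\nu<2$ and $s<\gamma$. The lower bounds apply to any class of mixing processes that includes independent sampling, but the upper bounds are proved only under independence.

Section 2 gives the model and Section 3 the two-step estimator. Section 4 gives the minimax rates, Section 5 the exact constant, and Section 6 examples. The Appendix contains the proofs.

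## 2 Framework

The pairs $(Y_i,X_i)$, $i\le n$, are iid in $\mathbb R^2$. The regressor has a fixed density $p$, continuous and positive at zero. The target is $f(0\mid0)$, where $f(y\mid x)$ is the conditional density.

For $t>0$ and $l=\lceil t\rceil-1$, let
$$[\phi]_t=\sup_{u\ne v}\frac{|\phi^{(l)}(u)-\phi^{(l)}(v)|}{|u-v|^{t-l}} .$$
We call $\phi^{(l)}$ the top derivative. Let $\mathcal H$ be the set of functions $\psi$ on $\mathbb R^2$ with $[\psi(\cdot,x)]_\beta\le L_1$ and $[\psi(e,\cdot)]_\gamma\le L_2$ for all $e,x$.

Fix $\beta,\gamma>0$, $s>1$, $\nu\in[1,2]$ and positive $L_0,\dots,L_3,a$. The class $\mathcal F$ consists of the conditional densities
$$f(y\mid x)=g(y-m(x)\mid x),\qquad g\in\mathcal H,\qquad \|m\|_\infty+[m]_s\le L_0,$$
such that $f(0\mid0)\le a$ and, for all $x$,
$$\int e\,g(e\mid x)\,de=0,\qquad \int|e|^\nu g(e\mid x)\,de\le L_3. \tag{1}$$

To exclude degenerate classes, we assume throughout that some symmetric density $g_0\in C_c^\infty$ equals $a$ near zero and has $[g_0]_\beta<L_1$ and $\int|e|^\nu g_0<L_3$. This holds if $a$ is small and $L_3$ is then taken large. The minimax risk is
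$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\left(E(\hat f-f(0\mid0))^2\right)^{1/2}.$$

Set $J=\lceil s\rceil-1$, $\beta_1=\min(\beta,1)$, and
$$\rho=\frac1{2+1/\beta+1/\gamma},\qquad \alpha=\frac{\nu-1}{s\nu+\nu-1},\qquad \alpha_1=\frac1{2s\beta+s+1},$$
$$\kappa=\sum_{j=1}^J\left(\frac\rho\beta-\frac{j\rho}\gamma-(s-j)\alpha\right)_+ .$$
The oracle rate, for known $m$, is $n^{-\rho}$.

Fix an integer $N\ge3\beta+4$. A *kernel* is a smooth function $K$ supported in $[-1,1]$ with $\int K\pi=\pi(0)$ for all polynomials $\pi$ of degree at most $2NJ+\lceil\gamma\rceil$. For any function $k$ write $k_h(u)=h^{-1}k(u/h)$.

## 3 Two-Step Estimator

Divide the line into bins of length $(\log n)^2/n$. For a function $\Psi(x,y)$ let
$$\hat P\Psi=\int\operatorname{ave}\{\Psi(x,Y_i):X_i\text{ is in the bin of }x\}\,dx,$$
where an empty average is zero. This estimates $P\Psi=\iint\Psi(x,y)f(y\mid x)\,dy\,dx$ without knowledge of $p$. The smoother along a curve $\theta$, with weights $k$ and $q$, is
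$$\hat f(\theta;k,q)=\hat P\left[k(x)\,q(y-\theta(x))\right].$$

The first step uses $n_0$ held-out observations. With $b_0=n_0^{-\alpha}$ and $T=(n_0b_0)^{1/\nu}$, it is
$$\hat m(u)=\hat P\left[K_{b_0}(u-x)\,y\,1(|y|\le T)\right].$$
If $\nu=1$ we set $\hat m=0$. The two-step estimator is
$$\hat f\left(\hat m-\hat m(0);K_{b_2},K_{b_1}\right),\qquad b_1=n^{-\rho/\beta},\quad b_2=n^{-\rho/\gamma}, \tag{2}$$
computed from the remaining observations. This is Hansen's estimator, modified by truncation, binning, sample splitting and higher-order kernels.

## 4 Min-Max Estimator and Minimax Rates

When the first step does not locate the curve well enough, we consider a family $\Theta$ of candidate curves. For each pair we construct a statistic $W_{\theta\theta'}=W_{\theta'\theta}$ which is accurate if either curve is correct. We then take
$$\hat f=\min_{\theta\in\Theta}\max_{\theta'\in\Theta}W_{\theta\theta'}.$$
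For any $\theta^*\in\Theta$ this lies between $\min_\theta W_{\theta\theta^*}$ and $\max_\theta W_{\theta^*\theta}$. Hence
$$|\hat f-f(0\mid0)|\le\max_{\theta\in\Theta}|W_{\theta^*\theta}-f(0\mid0)|. \tag{3}$$
The Appendix gives two constructions of $W$. Together with the two-step method they attain the following rates.

**Theorem 1**

*(a) If $s\beta_1\ge\gamma$, then*
$$\mathcal R_n\asymp\begin{cases}n^{-\rho}&\text{if }\kappa=0,\\ (\log n/n)^\rho&\text{if }\kappa>0.\end{cases}$$

*(b) If $s\beta_1<\gamma$, and either $\nu=2$ or $s\ge\gamma$, then*
$$\mathcal R_n\asymp n^{-\rho}+n^{-s\beta_1\max(\alpha,\alpha_1)} .$$

In case (a), the $j$th term of $\kappa$ is the positive part of $(\rho/\beta-s\rho/\gamma)+(s-j)(\rho/\gamma-\alpha)$, and the first bracket is nonpositive. So $\kappa>0$ forces $\alpha<\rho/\gamma$, and the term $j=1$ is then the largest. The oracle rate is therefore attainable in case (a) if and only if
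$$(s-1)\alpha\ge\rho/\beta-\rho/\gamma .$$
This says that the *slope* of the mean can be estimated to within the bandwidth ratio $b_1/b_2$.

In case (b) there is no logarithm. When $\alpha_1>\alpha$, the optimal estimator does not use $\hat m$ at all. It searches over nonparametric curves, and follows each one far enough that the reduction in variance pays for the search.

For $\nu=1$ the upper bounds do not use (1). They then hold for an arbitrary smooth centering $m$, which need not be the mean.

## 5 Exact Constant

Define
$$A=\sup\left\{D(0,0):\ D\in C(\mathbb R^2),\ \|D\|_2\le1,\ D(t,\xi)+u(\xi)\in\mathcal H\text{ for some }u\right\}.$$

**Theorem 2** *If $s\ge\gamma$, $s\beta>\gamma$ and $\kappa>0$, then $0<A<\infty$ and*
$$\mathcal R_n=(A+o(1))\left(\frac{2\kappa a\log n}{n\,p(0)}\right)^\rho .$$

Here $n^{\kappa+o(1)}$ is the number of curves which the first step cannot separate but which differ at the resolution of the second step. Slope, curvature and higher derivatives each contribute a term.

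With $u=0$, the definition of $A$ would be the usual optimal recovery problem. The function $u$ enters because a single density can bend upward along one set of candidate curves and downward along another.

For $\beta<\gamma\le1$, this exactly doubles $L_2$. Any feasible $u$ has $[u]_\gamma\le L_2$ (see the proof of Lemma 4), so
$$|D(t,\xi)|\ge\left(D(0,0)-L_1|t|^\beta-2L_2|\xi|^\gamma\right)_+ .$$
Equality is feasible with $u=L_2|\xi|^\gamma$. Integrating the square gives
$$A=\left(\frac{L_1^{1/\beta}(2L_2)^{1/\gamma}\,\Gamma(3+1/\beta+1/\gamma)}{8\,\Gamma(1+1/\beta)\,\Gamma(1+1/\gamma)}\right)^\rho .$$

## 6 Rate Comparison

Table 1 compares the first-step rate $n^{-s\alpha}$ with the oracle and minimax rates. In each row the first-step rate is optimal for $m(0)$, by Lemma 6(b) with $\psi=0$.

**Table 1: Rates of Convergence**

| $\beta$ | $\gamma$ | $s$ | $\nu$ | First step | Oracle | Minimax |
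|---|---|---|---|---|---|---|
| 2 | 2 | 2 | 2 | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| 2 | 4 | 4 | 8/7 | $n^{-4/33}$ | $n^{-4/11}$ | $n^{-4/11}$ |
| 2 | 4 | 4 | 9/8 | $n^{-4/37}$ | $n^{-4/11}$ | $(\log n/n)^{4/11}$ |
| 1/4 | 2 | 10 | 2 | $n^{-10/21}$ | $n^{-2/13}$ | $(\log n/n)^{2/13}$ |
| 1/4 | 2 | 2 | 2 | $n^{-2/5}$ | $n^{-2/13}$ | $n^{-1/8}$ |

The first row is Hansen's case. In the second, the mean converges much more slowly than the density, yet costs nothing in rate. In the last two, the variance is finite and the mean converges much faster, yet no estimator attains the oracle rate.

## References

[1] Arias-Castro, E., E.J. Candès, H. Helgason and O. Zeitouni (2008): "Searching for a trail of evidence in a maze," *Annals of Statistics*, 36.

[2] Bertin, K., C. Lacour and V. Rivoirard (2016): "Adaptive pointwise estimation of conditional density function," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52.

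[3] Cai, T.T. and M.G. Low (2004): "Minimax estimation of linear functionals over nonconvex parameter spaces," *Annals of Statistics*, 32.

[4] Donoho, D.L. (1994): "Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery," *Probability Theory and Related Fields*, 99.

[5] Efromovich, S. (2007): "Conditional density estimation in a regression setting," *Annals of Statistics*, 35.

[6] Goldenshluger, A. and O. Lepski (2008): "Universal pointwise selection rule in multivariate function estimation," *Bernoulli*, 14.

[7] Hansen, B.E. (2004): "Nonparametric conditional density estimation," working paper, University of Wisconsin.

[8] Hyndman, R.J., D.M. Bashtannyk and G.K. Grunwald (1996): "Estimating and visualizing conditional densities," *Journal of Computational and Graphical Statistics*, 5.

[9] Juditsky, A. and A. Nemirovski (2020): "Near-optimal recovery of linear and N-convex functions on unions of convex sets," *Information and Inference*, 9.

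[10] Lepski, O. and G. Rebelles (2020): "Structural adaptation in the density model," arXiv:2002.10850.

[11] Lepski, O. and N. Serdyukova (2014): "Adaptive estimation under single-index constraint in a regression model," *Annals of Statistics*, 42.

[12] Li, M., M. Neykov and S. Balakrishnan (2022): "Minimax optimal conditional density estimation under total variation smoothness," *Electronic Journal of Statistics*, 16.

[13] Serdyukova, N. (2026): "Pointwise minimax lower bounds under a multi-index constraint: The price of an unknown orientation," arXiv:2610.19208.

[14] Wang, L., L.D. Brown, T.T. Cai and M. Levine (2008): "Effect of mean on variance function estimation in nonparametric regression," *Annals of Statistics*, 36.

## 7 Appendix

All bounds are uniform over $\mathcal F$. Constants $C_0$ depend only on the model and the fixed functions introduced below. Constants $C$ may also depend on tuning constants. Final estimates are clipped to $[0,a]$, so events of probability $O(n^{-2})$ can be ignored.

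We use the standard interpolation inequalities on $\mathbb R$: for $0<t'<t$,
$$[\phi]_{t'}\le C\|\phi\|_\infty^{1-t'/t}[\phi]_t^{t'/t},\qquad \|\phi\|_\infty\le C\|\phi\|_2^{2t/(2t+1)}[\phi]_t^{1/(2t+1)}. \tag{4}$$
Densities with $[g]_\beta\le L_1$ are uniformly bounded, so (4) bounds all lower-order seminorms of $g$ and $m$.

A *polynomial curve* is $\theta(x)=\sum_{j=1}^J\theta_jx^j$. It is *normalized* if $\max_j|\theta_j|=1$. Let $c$ and $\hat c$ be the degree-$J$ Taylor polynomials at zero of $m-m(0)$ and $\hat m-\hat m(0)$. Put $G(e,x)=g(e-m(0)\mid x)$ and $\bar\gamma=\min(\gamma,s\beta_1)$. Then $G\in\mathcal H$, $G(\cdot,0)=f(\cdot\mid0)$, and
$$|f(y\mid x)-G(y-c(x),x)|\le C_0|x|^{\bar\gamma},\qquad |x|\le1. \tag{5}$$

The derivative of a normalized curve has at most $J-1$ zeros. Compactness of the set of normalized curves therefore gives the following fact.

**(P)** Given finitely many compact intervals, with no point in more than $d$ of them, there is $\eta'>0$ such that every normalized curve has derivative at least $2\eta'$ in modulus on all but at most $d(J-1)$ of the intervals.

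Fix kernels $K^1,\dots,K^J$ supported on disjoint compact intervals $\mathcal I_1,\dots,\mathcal I_J\subset[0,1]$. For a polynomial curve $\pi$, write $K_v^\pi=K_v^i$, where $i$ is the first index maximizing $\min_{v\mathcal I_i}|\pi'|$. Note that $K^{-\pi}_v=K^\pi_v$.

Fix an even smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Fix $\phi_j\in C_c^\infty$ with $\int t^i\phi_j=1(i=j)$ for $0\le i,j<2N$. The functions $\phi_{j,M}(t)=M^{-1-j}\phi_j(t/M)$ have the same moments. We say that $q$ has $l$ vanishing moments if $\int t^iq=0$ for $0\le i<l$.

**Lemma 1** *The following hold conditionally on the regressors, outside an event of probability $O(n^{-2})$.*

*(a) Suppose $\Psi$ is supported in $|x|\le1/\log n$ and $\|\Psi\|_1\le C$. With probability at least $1-2e^{-z}$,*
$$|\hat P\Psi-P\Psi|\le\|\Psi\|_2\left(\frac{2\bar az}{np(0)}\right)^{1/2}+\frac{C_0\|\Psi\|_\infty z}n+o(n^{-\rho}).$$
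*Here $\bar a=C_0$ in general, and $\bar a=a+o(1)$ for supports in a neighborhood shrinking to the origin.*

*(b) For $0\le j\le J$ and $|x|\le b_2$, with probability at least $1-2e^{-z}$,*
$$|\hat m^{(j)}(x)-m^{(j)}(x)|\le Cb_0^{s-j}(1+z).$$

**Proof.** Let $\Delta$ be the bin length. By Chernoff's bound, outside the stated event each relevant bin contains $(1+o(1))n\Delta p(0)$ observations. Then $\hat P\Psi$ is a sum of independent terms bounded by $C_0\|\Psi\|_\infty/n$. By Cauchy–Schwarz within each bin, its variance is at most $\bar a\|\Psi\|_2^2/(np(0))$. Its mean differs from $P\Psi$ by $O(\Delta^{\min(\beta,\gamma,1)})=o(n^{-\rho})$. Bernstein's inequality gives (a).

Part (b) is trivial for $\nu=1$. Otherwise $T^{1-\nu}=b_0^s$, and the first-step bin length is $o(b_0^s)$. Smoothing, truncation and binning thus each contribute bias $O(b_0^{s-j})$. The variance is $O(T^{2-\nu}/(n_0b_0^{1+2j}))=O(b_0^{2s-2j})$. The summands are $O(T/(n_0b_0^{1+j}))=O(b_0^{s-j})$. Apply Bernstein's inequality again. ■

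For a polynomial curve $\theta$, put $\pi=c-\theta$ and
$$I(\theta;k,q)=\iint k(x)\,q(e+\pi(x))\,G(e,x)\,de\,dx .$$
Up to the error (5), this is the quantity estimated by $\hat f(\theta;k,q)$.

**Lemma 2** *(a) Let $k$ be a kernel and $q\in C_c^\infty$. If $|\pi|\le\zeta H$ on $[-v,v]$, then*
$$\left|I(\theta;k_v,q_H)-\int q_HG(\cdot,0)\right|\le C_0\|k\|_1\|q\|_1v^{\bar\gamma}+C\zeta^NH^\beta .$$
*The constant $C$ depends on $q$ only through its support and $\|q^{(N)}\|_1$.*

*(b) Let $k\in C_c^\infty$ be supported on an interval of length at most $\eta$. Let $\pi(w\xi)=R\tilde\pi(\xi)$, where $\tilde\pi$ has coefficients bounded by 2 and $|\tilde\pi'|\ge\eta'$ on that interval. If $q$ is supported in $[-2H,2H]$ and has $2N$ vanishing moments, then, with $C=C(k,\eta')$,*
$$|I(\theta;k_w,q)|\le\|q\|_1\left(C_0\|k\|_1(\eta w)^{\bar\gamma}+C(H/R)^NH^\beta\right).$$

**Proof.** Replace $G(e,\cdot)$ by its Lagrange interpolant $\sum_il_i(x)G(e,x_i)$ at $\lceil\bar\gamma\rceil$ nodes in fixed relative positions in the $x$-interval. In (a), take zero as one node. This replacement accounts for the first term of each bound.

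For (a), let $\Phi_i(t)=\int q_H(e+t)G(e,x_i)\,de$. Since $q^{(N)}$ has $N$ vanishing moments, $|\Phi_i^{(N)}|\le CH^{\beta-N}$. Replacing $\Phi_i$ by its Taylor polynomial of degree $N-1$ at zero costs $C\zeta^NH^\beta$. After this, $\sum_il_i(x)\Phi_i(\pi(x))$ is a polynomial in $x$, which $k_v$ evaluates at zero.

For (b), write $q=\tilde q^{(N)}$. Here $\tilde q$ is supported in $[-2H,2H]$, has $N$ vanishing moments, and satisfies $\|\tilde q\|_1\le CH^N\|q\|_1$. So $\tilde\Phi_i(t)=\int\tilde q(e+t)G(e,x_i)\,de$ is bounded by $CH^{N+\beta}\|q\|_1$. Integrate
$$\int k(\xi)\,l_i(w\xi)\,\tilde\Phi_i^{(N)}(R\tilde\pi(\xi))\,d\xi$$
by parts $N$ times. Each integration gives a factor $1/R$. ■

The next statistic replaces the composition of two smoothers. Fix $\eta\in(0,1]$ and $Q\in C_c^\infty$ with $\|Q\|_1\le C_0$. Given bandwidths $h,w<1$, write $\|\theta\|=\max_j|\theta_j|w^j/h$. For polynomial curves $\theta,\theta'$ set
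$$\Lambda=\|\theta-\theta'\|,\qquad H=h\Lambda^{3/4},\qquad v=w\Lambda^{-1/2},\qquad \bar Q=Q_h*K_H,$$
and define the symmetric statistic
$$B_{\theta\theta'}=\sum_{\vartheta\in\{\theta,\theta'\}}\hat f\left(\vartheta;K_{\eta w}^{\theta-\theta'},Q_h-\bar Q\right)+\hat f\left(\frac{\theta+\theta'}2;K_v,\bar Q\right).$$

**Lemma 3** *If $\Lambda$ exceeds a constant depending on $\eta$ and $Q$, then $B_{\theta\theta'}=\hat P\Psi$, where*
$$\|\Psi\|_1\le C_0,\qquad hw\|\Psi\|_\infty\le C,\qquad (hw)^{1/2}\|\Psi\|_2\le C_0\eta^{-1/2}\|Q\|_2+C\Lambda^{-1/8}.$$
*If also $\zeta=\|\theta-c\|\le1$, then*
$$\left|P\Psi-\int Q_hG(\cdot,0)\right|\le C_0(\eta w)^{\bar\gamma}+C(\zeta^N+\Lambda^{-1})h^\beta .$$

**Proof.** The norm bounds follow from Young's inequality and $vH=hw\Lambda^{1/4}$. For large $\Lambda$ we have $v\le\eta w$, so (5) contributes $C_0(\eta w)^{\bar\gamma}$. Also $\bar Q=(Q_{h/H}*K)_H$, where $Q_{h/H}*K$ is supported in $[-2,2]$ and has uniformly bounded derivatives.

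Each of the three terms has an interpolation error $C_0(\eta w)^{\bar\gamma}$ from Lemma 2. Apart from this error:

- The term along $\theta$ equals $\int(Q_h-\bar Q)G(\cdot,0)+O(\zeta^Nh^\beta)$, by Lemma 2(a) applied to $Q_h$ and $\bar Q$ separately.
- The term along $\theta'$ is $O(\Lambda^{-N/4}H^\beta)$, by Lemma 2(b) with $R=\Lambda h$. Its hypothesis follows from (P), since the coefficients of $(c-\theta')(w\xi)/R$ are within $1/\Lambda$ of those of the normalized curve $(\theta-\theta')(w\xi)/R$.
- The last term equals $\int\bar QG(\cdot,0)+O(\Lambda^{-N/4}H^\beta)$, by Lemma 2(a). Indeed, the midpoint curve is within $C\Lambda^{-1/4}H$ of $c$ on $[-v,v]$.

Finally, $\Lambda^{-N/4}H^\beta\le h^\beta/\Lambda$. ■

**Lemma 4** *We have $0<A<\infty$. The supremum defining $A$ is unchanged if we require $D,u\in C_c^\infty$ and $\int D\,dt=\int tD\,dt=0$ for every $\xi$.*

**Proof.** Positivity is clear. Take a feasible pair and mollify it, which preserves feasibility and changes $D(0,0)$ arbitrarily little. Since $D\in L^2$, all its derivatives are now bounded and vanish at infinity. Letting $t\to\infty$ shows that $[u]_\gamma\le L_2$. Thus $D$ has seminorms at most $L_1$ and $2L_2$, and $|D(0,0)|\le|\langle K\otimes K,D\rangle|+C_0\le C_0$.

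Each of the following operations changes $D(0,0)$, and increases $\|D\|_2$ and the seminorms of $D+u$, by an arbitrarily small amount. A final multiplication by a constant near one restores feasibility.

First multiply $D$ by $\chi(t/M)\chi(\xi/M)$, with $M$ large. In either variable, an increment of the top derivative of the new $D+u$ over distance $d$ is a convex combination of the increments for $u$ and the old $D+u$, plus $O(\min(1,d/M))$.

Next make the top derivative of $u$ constant on each side of $[-2M,2M]$, keeping its endpoint values. This increases no seminorm. Mollify the pair again, and multiply $u$ by $\chi(\xi/M')$. Since $u$ is a polynomial of degree less than $\gamma$ on each tail, the seminorm changes by $O(M'^{\lceil\gamma\rceil-1-\gamma})$.

Last, subtract $\sum_{j=0}^1\phi_{j,M''}(t)\int\tau^jD(\tau,\xi)\,d\tau$ from $D$. As $M''\to\infty$, this tends to zero in $L^2$, and uniformly with all derivatives. ■

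**Lemma 5** *For each $\epsilon>0$ there are $Q\in C_c^\infty(\mathbb R)$ and $\Omega\in C_c^\infty(\mathbb R^2)$ such that $\|Q\|_1\le C_0$, $\|Q\|_2\le\epsilon$, and*
$$\sup_{\psi\in\mathcal H}\left|\psi(0,0)-\int Q\psi(\cdot,0)-\langle\Omega,\psi\rangle\right|+\|\Omega\|_2\le A+\epsilon .$$
*Moreover, $\Omega$ is a finite sum of products $q(t)k(\xi)$ of $C_c^\infty$ functions, where each $q$ has $2N$ vanishing moments.*

**Proof.** Let $\mathcal K$ be the space of such sums with only $\lceil\beta\rceil$ vanishing moments required. Put $u_{j,M}(\xi)=\int\phi_{j,M}(t)\psi(t,\xi)\,dt$, so that $[u_{j,M}]_\gamma\le C_0M^{-j}$. For $\Omega\in\mathcal K$ consider
$$\psi(0,0)-u_{0,M}(0)-\langle\Omega,\psi\rangle+\|\Omega\|_2. \tag{6}$$
This is unchanged by adding to $\psi$ a polynomial of degrees less than $\beta$ and $\gamma$ in the two variables. We may thus assume that $\psi$ vanishes on a fixed $\lceil\beta\rceil\times\lceil\gamma\rceil$ grid. By interpolation and Arzelà–Ascoli, these $\psi$ form a convex set which is compact under locally uniform convergence. Expression (6) is continuous and affine in $\psi$ and convex in $\Omega$, so the minimax theorem allows us to exchange $\inf_\Omega$ and $\sup_\psi$.

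For given $\psi$, the infimum is $-\infty$ unless $|\langle\Omega,\psi\rangle|\le\|\Omega\|_2$ on $\mathcal K$. In that case the Riesz theorem gives $D$ with $\|D\|_2\le1$ and $\psi-D$ orthogonal to $\mathcal K$. Thus $\psi=D+\sum_{j<\beta}t^ju_j(\xi)$ almost everywhere, and $\|u_{j,M}-u_j\|_2\le C_0M^{-1/2}$.

Apply (4) to $u_{j,M}-u_{j,2M}$ and sum over dyadic scales. For continuous versions of $u_j$ and $D$ we obtain
$$\|u_{j,M}-u_j\|_\infty\le C_0M^{-\gamma/(2\gamma+1)}.$$
Hence $[u_j]_\gamma=0$ for $j\ge1$, and $D+u_0\in\mathcal H$. The infimum of (6) is therefore at most $A+C_0M^{-\gamma/(2\gamma+1)}$. As $\mathcal H=-\mathcal H$, for large $M$ the required inequalities hold, with $\epsilon/2$, for $Q=\phi_{0,M}$ and some $\Omega\in\mathcal K$.

To obtain the remaining moments, let $k_j(\xi)=\int t^j\Omega\,dt$ for $\beta\le j<2N$. Subtract $\sum_j\phi_{j,M'}(t)k_j(\xi)$ from $\Omega$, and add $\sum_j\phi_{j,M'}\int k_j$ to $Q$. As $M'\to\infty$ the norms change by $o(1)$. The functional changes by
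$$\sum_j\int k_j(\xi)\left(u_{j,M'}(\xi)-u_{j,M'}(0)\right)d\xi .$$
Here $|u_{j,M'}|\le C_0M'^{\beta-j}\le C_0$ and $[u_{j,M'}]_\gamma\to0$. By (4), this change tends to zero uniformly on $\mathcal H$. ■

For the lower bounds, fix a small $\epsilon>0$. Dilate $g_0$ slightly, so that its value near zero is $a'\in[(1-\epsilon)a,a)$ and the strict inequalities of Section 2 still hold.

**Lemma 6** *Let $\psi=\psi_n\in(1-\epsilon)\mathcal H$ satisfy $\|\psi\|_\infty\to0$ and $\int\psi\,de=\int e\psi\,de=0$. Let*
$$\tilde f(y\mid x)=g_0(y)+\psi(y-m(x),x),$$
*where the second term is supported in $|y|\le o(1)$. The following hold for large $n$.*

*(a) If $m=0$, then $\tilde f\in\mathcal F$.*

*(b) Let $s\ge\gamma$, $b\le n^{-\alpha}$ and $nb\to\infty$. Let $m$ be supported in $[-b,b]$, with $\|m^{(j)}\|_\infty\le\tau b^{s-j}$ for $0\le j\le J+1$ and a sufficiently small constant $\tau$. Then some $f\in\mathcal F$ with mean $m$ has a sample distribution within total variation $C_0\tau$ of that of $\tilde f$. Moreover $f(0\mid0)=(1-o(1))\tilde f(0\mid0)$, with a factor not depending on $\psi$ or $m$.*

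**Proof.** Let $\tilde g(e\mid x)=g_0(e+m(x))+\psi(e,x)$. This is a density with mean $-m(x)$, and $\tilde f(0\mid0)\le a$. The perturbation lies well inside the flat part of $g_0$, and its top derivative in $e$ tends to zero by (4). Hence
$$[\tilde g(\cdot\mid x)]_\beta\le\max\{[g_0]_\beta,(1-\epsilon)L_1\}+o(1).$$
Its $\nu$th moment exceeds that of $g_0$ by at most $C_0\|m\|_\infty+o(1)$. This proves (a).

In (b), the chain rule and (4) give $[g_0(e+m(\cdot))]_\gamma\le C_0\tau b^{s-\gamma}\le C_0\tau$. So for small $\tau$, $\tilde g$ satisfies the smoothness and moment bounds with fixed slack. To correct its mean, let $T=(nb)^{1/\nu}$ and $\omega(x)=\tau b^sT^{-1}\chi(x/b)$, and set
$$g=(1-\omega)\tilde g+\frac12\sum_\pm\left(\omega\pm\frac{(1-\omega)m}T\right)g_0(e\mp T).$$
The weights are nonnegative, and $g$ has mean zero. As $T\to\infty$, the seminorms change by $o(1)$.

The condition $b\le n^{-\alpha}$ gives $b^s\le T^{1-\nu}$, so $\omega\le\tau T^{-\nu}=\tau/(nb)$. The added $\nu$th moment is thus at most $C_0\tau$, and the total variation is at most $n\int\omega p\le C_0\tau$. Finally, $\|m\|_\infty+[m]_s\le C_0\tau$ and $f(0\mid0)=(1-\omega(0))\tilde f(0\mid0)$. ■

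**Proof of Theorem 2.** We assume $s\beta_1\ge\gamma$ and $\kappa>0$, and point out where $s\beta>\gamma$ is used. Let
$$r=\left(\frac{2\kappa a\log n}{np(0)}\right)^\rho,\qquad h=r^{1/\beta},\qquad w=r^{1/\gamma},$$
so that $r^2hw=2\kappa a\log n/(np(0))$.

*The estimator.* Take $n_0=\lfloor n/\log n\rfloor$ and $\lambda=\log\log n$. Let $\Theta$ consist of the curves $\hat c+\sum_{j=1}^Jz_jx^j$, where $z_j$ is a multiple of $h/(\lambda w^j)$ and $|z_j|\le b_0^{s-j}\log^2n$. Then $|\Theta|=n^{\kappa+o(1)}$. Condition on the first step. By Lemma 1(b), we may assume that $|\hat c_j-c_j|\le b_0^{s-j}\log^2 n$ for all $j$. Then some $\theta^*\in\Theta$ has $\|\theta^*-c\|\le1/\lambda$.

Fix $\epsilon>0$. Choose $\eta$ with $C_0\eta^\gamma\le\epsilon$. Then take $Q,\Omega$ from Lemma 5, with its tolerance at most $\epsilon$ and small enough that $C_0\eta^{-1/2}\|Q\|_2\le\epsilon$. Define
$$S_\theta=\hat P\left[\frac1{hw}\,\Omega\left(\frac{y-\theta(x)}h,\frac xw\right)\right],$$
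and let $\bar S_\theta$ be the same expression with $P$ in place of $\hat P$. For a large constant $\Lambda_0$, set
$$W_{\theta\theta'}=\begin{cases}\hat f\left((\theta+\theta')/2;K_{w/\lambda^2},K_{h/\lambda}\right)&\text{if }\|\theta-\theta'\|\le\Lambda_0,\\ S_\theta+S_{\theta'}+B_{\theta\theta'}&\text{otherwise.}\end{cases}$$
Call $\theta$ near or far according to which case applies to $(\theta^*,\theta)$. We bound the right side of (3).

*Stochastic error.* Use Lemma 1(a) with a union bound, and integrate over $z$. This gives the following bounds in root mean square.

- There are $O(\lambda^J)$ near statistics, each with variance $O(r^2\lambda^3/\log n)$. Their largest stochastic error is $o(r)$.
- The single error $S_{\theta^*}-\bar S_{\theta^*}$ is $o(r)$.
- The supports of the $S_\theta$ shrink uniformly to the origin, so $\max_\theta|S_\theta-\bar S_\theta|$ is at most $(\|\Omega\|_2+o(1))r$.
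- By Lemma 3, for large $\Lambda_0$ the largest stochastic error of the $B_{\theta^*\theta}$ is at most $(2\epsilon+o(1))r$.

*Bias.* For near $\theta$ the bias is $o(r)$, by (5) and Lemma 2(a) with $\zeta=O(1/\lambda)$. For far $\theta$ and large $\Lambda_0$, Lemma 3 shows that $B_{\theta^*\theta}$ estimates $\int Q_hG(\cdot,0)$ with bias at most $(2\epsilon+o(1))r$.

Next let $F(t,x)=\int h^{-1}\Omega((e+t)/h,x/w)\,G(e,x)\,de$. The vanishing moments give $|F|\le Cr$ and $|\partial_tF|\le Cr/h$, and
$$\bar S_\theta=\frac1w\int F\left(m(x)-m(0)-\theta(x),x\right)dx .$$
If $s\beta>\gamma$, then $w^s=o(h)$, and we may replace $m-m(0)$ by $c$ at cost $o(r)$. In particular $\bar S_{\theta^*}=r\langle\Omega,\psi\rangle+o(r)$, where $\psi(t,\xi)=G(ht,w\xi)/r\in\mathcal H$. Lemma 5 gives
$$\left|G(0,0)-\int Q_hG(\cdot,0)-\bar S_{\theta^*}\right|\le(A+\epsilon-\|\Omega\|_2+o(1))r. \tag{7}$$

For far $\theta$, split $\Omega$ by a smooth partition of unity in $\xi$, subordinate to the intervals $[(i-1)\sigma,(i+1)\sigma]$. By (P), Lemma 2(b) applies to all but at most $3J$ pieces, with $H=Ch$ and $R=\|\theta-\theta^*\|h$. On the exceptional pieces use $|F|\le Cr$. This gives
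$$|\bar S_\theta|\le\left(C\sigma+C\sigma^\gamma+C_\sigma\Lambda_0^{-N}+o(1)\right)r,$$
where $C$ does not depend on $\sigma$. Choosing $\sigma$ small and then $\Lambda_0$ large makes this at most $\epsilon r$.

Adding the bounds yields $\mathcal R_n\le(A+6\epsilon+o(1))r$. If instead $s\beta=\gamma$, the bound $|F|\le Cr$ shows that every $\bar S_\theta$ and the left side of (7) are $O(r)$. So $\mathcal R_n=O(r)$ in that case too.

*The hypotheses.* Take a nearly extremal pair $(D,u)$ as in Lemma 4, and multiply it by $1-2\epsilon$. Define
$$U(\upsilon,\xi)=u\left(\frac{\xi+\upsilon}2\right)\chi\left(\frac{\xi-\upsilon}M\right)-u\left(\frac{\xi-\upsilon}2\right)\chi\left(\frac{\xi+\upsilon}M\right).$$
Remove its zeroth and first moments in $\upsilon$, as in the last step of Lemma 4. For large $M$ and $M''$, and every $t$,
$$\left[\,\xi\mapsto U(t\pm\xi,\xi)\mp\chi(t/M)\,u(\xi\pm t/2)\,\right]_\gamma\le\epsilon L_2/2. \tag{8}$$

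Let $b=n^{-\alpha}$ and $H=\tau b^{s-1}w$, with $\tau$ small and fixed. The observation after Theorem 1 shows that $w/b\to0$ and $h/H\to0$. Let $\mathcal Z$ be the set of $z\in\mathbb R^J$ such that $|z_j|\le1/\log n$ and $\tau b^{s-j}z_jw^j/h$ is a multiple of $(\log n)^{2J}$. Then $|\mathcal Z|=n^{\kappa+o(1)}$. For each sign and each $z\in\mathcal Z$, put
$$m_{\pm,z}(x)=\tau b^s\chi(2x/b)\left(\pm\frac xb+\sum_{j=1}^Jz_j\left(\frac xb\right)^j\right),$$
$$f_*(y\mid x)=g_0(y)+rU\left(\frac yH,\frac xw\right),\qquad \tilde f_{\pm,z}=f_*\pm rD\left(\frac{y-m_{\pm,z}(x)}h,\frac xw\right).$$

These have the form in Lemma 6, with
$$\psi(e,w\xi)/r=U\left(\frac{e+m_{\pm,z}(w\xi)}H,\xi\right)\pm D(e/h,\xi).$$
The term in $U$ adds $O((h/H)^\beta)=o(1)$ to the seminorm of $\psi$ in $e$. For the other seminorm, note that $m_{\pm,z}(w\xi)/H\to\pm\xi$ with all derivatives on compact sets, uniformly in $z$. Apply (8) with $t=e/H$. If $D(e/h,\cdot)\not\equiv0$, then $t\to0$ and the main term is $\pm(u+D(e/h,\cdot))$. Otherwise it is a translate of $u$ multiplied by a number in $[-1,1]$. Hence $\psi\in(1-\epsilon)\mathcal H$, and Lemma 6(b) applies with $C_0\tau$ in place of $\tau$.

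*Indistinguishability.* Fix a sign. Let $\delta_z=\tilde f_{\pm,z}/f_*-1$ and $\mathcal L_z=\prod_i(1+\delta_z(X_i,Y_i))$, and let $E_*$ denote expectation under $f_*$. Then $E_*\delta_z=0$, $|\delta_z|=O(r)$, and
$$\frac n2E_*\delta_z^2=(1+o(1))\frac a{a'}\|D\|_2^2\,\kappa\log n\le(1-2\epsilon+o(1))\log|\mathcal Z| .$$
Under $\tilde f_{\pm,z}$, the mean of $\log\mathcal L_z$ is asymptotic to the left side, and its variance is $O(\log n)$. So $\mathcal L_z'=\mathcal L_z1(\mathcal L_z\le|\mathcal Z|^{1-\epsilon})$ satisfies $E_*\mathcal L_z'\to1$, uniformly in $z$.

For $z\ne z'$, the function $(m_{\pm,z}-m_{\pm,z'})(w\xi)/h$ is, on the relevant bounded interval, a polynomial curve with a coefficient of modulus at least $(\log n)^{2J}$. By the Remez inequality, it is bounded by a given constant only on a set of measure $O(\log^{-2}n)$. Therefore $nE_*|\delta_z\delta_{z'}|=O(1/\log n)$ and $E_*\mathcal L_z\mathcal L_{z'}\le1+o(1)$.

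The average of the $\mathcal L'_z$ thus has mean tending to one and second moment at most $1+|\mathcal Z|^{-\epsilon}+o(1)$. It follows that the average of the $\mathcal L_z$ tends to one in $L^1$. So for each sign, the uniform mixture approaches the sample distribution of $f_*$ in total variation.

After the modification in Lemma 6(b), the two mixtures are supported on $\mathcal F$ and are within $C_0\tau+o(1)$ of each other. The target is constant on each, and the two values differ by $(2+o(1))rD(0,0)$. Le Cam's bound gives
$$\mathcal R_n^2\ge(1-C_0\tau-o(1))\,r^2D(0,0)^2 .$$
Let $\tau\to0$, and then let $\epsilon\to0$ and $D(0,0)\to A$. ■

**Proof of Theorem 1.** Case (a) with $\kappa>0$ was covered by the preceding proof.

*Lower bounds.* Apply Lemma 6(a) with $\psi=\pm n^{-\rho}\phi(e/b_1,x/b_2)$. Here $\phi\in C_c^\infty$ is small, has two vanishing moments in $e$, and has $\phi(0,0)\ne0$. The squared Hellinger distance per observation is $O(1/n)$, so $\mathcal R_n\gtrsim n^{-\rho}$ in all cases.

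For (b), let $b=n^{-\max(\alpha,\alpha_1)}$ and $h=\tau b^s$ with $\tau$ small. Compare $m=0$ with $m=h\chi(2x/b)$.

Suppose first that $\beta<1$. Take $\psi(e)=h^\beta\phi(e/h)$, where $\phi$ is small, smooth and supported in $[-1,1]$, with two vanishing moments and $\phi(0)\ne0$. If $s\ge\gamma$, use Lemma 6(b). The two densities $\tilde f$ have squared Hellinger distance $O(bh^{2\beta+1})$. If $\nu=2$, we may instead use the error density $g_0+\psi$ with both means. Since $\sqrt{g_0}$ is Lipschitz, the squared distance is then $O(bh^{2\beta+1}+bh^2)$. In both cases it is $O(\tau/n)$, while the targets differ by order $h^\beta$.

If $\beta\ge1$, the hypotheses of (b) force $\nu=2$. Use a fixed small smooth perturbation of $g_0$ which has mean zero and nonzero derivative at zero. The squared distance is $O(bh^2)=O(\tau/n)$, and the targets differ by order $h$. Le Cam's bound now gives the lower bound in (b).

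*Upper bounds from the two-step estimator.* Take $n_0=\lfloor n/2\rfloor$. In case (a) with $\kappa=0$, use (2) with $\hat c$ as the curve. Its variance is $O(n^{-2\rho})$. By (5) and Lemma 2(a), its conditional bias is at most $Cn^{-\rho}(1+\zeta^N)$, where $\zeta=\sum_j|\hat c_j-c_j|b_2^j/b_1$. The condition $\kappa=0$ says that $b_0^{s-j}b_2^j\le Cb_1$ for every $j$. So all moments of $\zeta$ are bounded, by Lemma 1(b). This completes (a).

In case (b), use (2) itself. With $\theta=\hat m-\hat m(0)$,
$$|f(t+\theta(x)\mid x)-G(t,x)|\le C|\theta(x)-m(x)+m(0)|^{\beta_1}.$$
By Lemma 1, the risk is $O(n^{-\rho}+n^{-s\beta_1\alpha})$. This suffices unless $\alpha_1>\alpha$.

*Upper bound when $\alpha_1>\alpha$.* Under the hypotheses of (b), we now have $\beta<1$ and $\bar\gamma=s\beta<\gamma$. Let
$$w=n^{-\alpha_1},\qquad h=w^s,\qquad r=h^\beta .$$
Then $nr^2hw=1$, $n^{-\rho}\le r$, and $w^\gamma/r$ is a negative power of $n$. We show that $\mathcal R_n=O(r)$.

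Let $\Theta$ be the set of all functions $m-m(0)$ with $\|m\|_\infty+[m]_s\le L_0$, and let $\theta^*$ be the true one. For $\theta\in\Theta$, let $\theta^\circ$ be its Taylor polynomial with the $j$th coefficient rounded to a multiple of $h/w^j$.

The functions $(\theta-\theta^\circ)(w\,\cdot)/h$ have Taylor coefficients bounded by one and $s$-seminorm at most $L_0$. We use the Kolmogorov–Tikhomirov bound: a ball of radius $R\ge1$ in $C^s[0,1]$ has a uniform 1-net of log-cardinality $O(R^{1/s})$. After rescaling, our functions have a 1-net on $[0,\ell]$ with at most $e^{C\ell}$ elements. Fix such a net for each integer $\ell$. Let $\theta^{[\ell]}$ be $\theta^\circ$ plus the rescaled nearest net element, so that $|\theta^{[\ell]}-\theta|\le h$ on $[0,\ell w]$.

For a pair $\theta,\theta'$, let $\Lambda=\|\theta^\circ-\theta'^\circ\|$, an integer of size $O(n)$. If $\Lambda\le\Lambda_0$, a large constant, set
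$$W_{\theta\theta'}=\hat f\left((\theta^\circ+\theta'^\circ)/2;K_w,K_h\right).$$
Only boundedly many such statistics involve $\theta^*$, and each has root mean squared error $O(r)$.

Otherwise let $\ell=\lceil\Lambda^\epsilon\rceil$, for a small fixed $\epsilon>0$, and set
$$W_{\theta\theta'}=B_{\theta^\circ\theta'^\circ}+\sum_{\vartheta\in\{\theta,\theta'\}}\hat f\left(\vartheta^{[\ell]};K^{\theta^\circ-\theta'^\circ}_{\ell w},K_h-K_{\ell h}\right).$$
Here $B$ is formed with bandwidths $(\ell h,w)$, $\eta=1$ and $Q=K$. There are finitely many distinct statistics, so (3) applies. For small $\epsilon$, all are supported in $|x|\le1/\log n$.

Consider first the stochastic error. For given $\Lambda$, there are at most $C\Lambda^Je^{C\ell}\le e^{C'\ell}$ distinct statistics $W_{\theta^*\theta}$. Each is $\hat P\Psi$ with $\|\Psi\|_1\le C$ and $\|\Psi\|_2^2+\|\Psi\|_\infty\le C/(\ell hw)$. Apply Lemma 1(a) with $z=C'\ell+2\log\Lambda+z'$, and sum the failure probabilities over all statistics and all $\Lambda$. Since $z/\ell\le C(1+z')$, all stochastic errors are at most $Cr(1+z')$, with probability at least $1-Ce^{-z'}$.

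Now consider the bias of $W_{\theta^*\theta}$. By Lemma 3, $B$ estimates $\int K_{\ell h}G(\cdot,0)$ with bias
$$O\left(r+(\ell^{-N}+\ell/\Lambda)\ell^\beta r\right)=O(r).$$
For the other two terms, let $\Phi(t,x)=\int(K_h-K_{\ell h})(e+t)\,G(e,x)\,de$. It is bounded by $C\ell^\beta r$, and has bounded $\beta$-seminorm in $t$ and bounded $\gamma$-seminorm in $x$. If $K^i$ is the selected kernel, the term along $\vartheta$ estimates
$$\int K^i_{\ell w}(x)\,\Phi\left(\theta^*(x)-\vartheta^{[\ell]}(x),x\right)dx .$$
Replacing $\vartheta^{[\ell]}$ by $\vartheta$ costs $O(r)$. By (4) with $t'=\min(\gamma,1)/2$, replacing the second argument of $\Phi$ by zero costs at most $Cr\ell^2(w^\gamma/r)^{t'/\gamma}$. This is $O(r)$ for small $\epsilon$.

For $\vartheta=\theta^*$ we are left with $\Phi(0,0)$. Adding this to $\int K_{\ell h}G(\cdot,0)$ gives $\int K_hG(\cdot,0)=f(0\mid0)+O(r)$.

For $\vartheta=\theta$, let $\varpi(\xi)=(\theta^*-\theta)(\ell w\xi)$. Write $(\theta^{*\circ}-\theta^\circ)(\ell w\xi)=R\tilde\pi(\xi)$, with $\tilde\pi$ normalized and $R\ge\Lambda h$. On $\mathcal I_i$, (P) bounds $|\tilde\pi'|$ away from zero, and $\varpi'=R\tilde\pi'+O(\ell^sh)$. Since $K_h-K_{\ell h}$ has at least two vanishing moments, $\Phi(\cdot,0)$ has an antiderivative $\tilde\Phi$ bounded by $C(\ell h)^{1+\beta}$. Therefore
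$$\int K^i\,\Phi(\varpi,0)\,d\xi=\int\frac{K^i}{R\tilde\pi'}\,(\tilde\Phi\circ\varpi)'\,d\xi+O\left(\frac{\ell^{s+\beta}r}\Lambda\right)=O\left(\frac{\ell^{s+\beta}r}\Lambda\right),$$
by one integration by parts. This is $O(r)$ when $\epsilon\le1/(s+1)$.

All biases are thus $O(r)$, and (3) gives $\mathcal R_n=O(r)=O(n^{-s\beta\alpha_1})$. ■
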